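# Limit Laws of Regular Estimators of a Density Function at a Point

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real observations with an unknown density $f$, whose value is wanted at a given point $A$. Weiss and Wolfowitz [1] gave estimators whose normalized error tends to a normal law, uniformly in the argument and over a class of densities. They proved that no suitably regular competitor is more concentrated about $f(A)$. Their Assumptions I and II confine the competitors to the observations in a prescribed interval $(A-n^{-\alpha},A+n^{-\alpha})$, and they called for the removal of these assumptions.

A longer interval gives a smaller variance, but the bias then disturbs the uniformity of the convergence. We therefore prescribe the degree of uniformity instead of the interval, and admit all estimators. *If the law of the normalized error must be the same, to within $\eta_n$, for all densities of the class, how small can the error be, and which limit laws can it have?* We shall determine all these laws. The best normal law turns out to be beaten, at every radius, by a law with bounded support.

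Fix $s>0$ and let $\ell$ be the largest integer less than $s$. The class $W$ consists of the densities with $a_1\le f(A)\le a_1'$ and

$$|f(A+y)-P_f(y)|\le L|y|^s\qquad(|y|<h_0)\tag{1.1}$$

for some polynomial $P_f$ of degree at most $\ell$. All the constants are positive and known, $a_1<a_1'$, and $2h_0a_1'<1$. The classes $W_i$ of [1] are subclasses of $W$ with $s=i+a$. Our results hold for them too, because the densities used in Section 2 belong to them.

We assume that

$$\eta_n\to0,\qquad n^s\eta_n\to\infty .\tag{1.2}$$

The second condition is unavoidable (Remark 2). Put

$$\sigma_n(\theta)=\Big(\frac L{\eta_n}\Big)^{\frac1{2s+1}}\Big(\frac\theta n\Big)^{\frac s{2s+1}},\qquad h_n(\theta)=\Big(\frac{\eta_n^2\theta}{L^2n}\Big)^{\frac1{2s+1}} .$$

Both tend to zero, and, dropping subscripts,

$$nh\sigma^2=\theta,\qquad Lh^s=\eta\sigma .\tag{1.3}$$

An estimator $T_n$, that is, a Borel function of the observations, is called *regular* if there are distribution functions $G_n$ such that, for large $n$,

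$$\sup_{f\in W}\sup_x\big|P_f\{T_n-f(A)\le x\,\sigma_n(f(A))\}-G_n(x)\big|\le\eta_n .\tag{1.4}$$

If $G_n$ tends weakly to a law $G$, we call $G$ the *limit* of $T_n$.

Let $Z$ be a white noise: the variables $Z(\varphi)$, $\varphi\in L^2(\mathbb R)$, are centered and jointly normal with covariance $\langle\varphi,\varphi'\rangle$. Write $B(v)=\int|v(y)||y|^s\,dy$ and

$$\mathcal K=\Big\{v\in L^2:\ B(v)\le1,\ \int y^jv(y)\,dy=0\text{ for }1\le j\le\ell\Big\}.$$

If $X$ is a random variable on the same space as $Z$, define $v_x\in L^2$ by $\langle v_x,\varphi\rangle=E[Z(\varphi);X>x]$. Let $\mathcal G$ be the set of laws of those $X$ which have a density $g$ and satisfy

$$v_x\in\mathcal K,\qquad \int v_x(y)\,dy=g(x)\qquad\text{for almost all }x .\tag{1.5}$$

A kernel estimator corresponds to $X=Z(K)$, for which $v_x=g(x)K$. Condition (1.5) allows each quantile a kernel of its own.

**Theorem 1.** *Under (1.2), a law is the limit of a regular estimator if and only if it belongs to $\mathcal G$.*

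To state the consequences, let $\Phi$ be the standard normal distribution function and put

$$J(u)=\Phi'(\Phi^{-1}(u)),\qquad\gamma=\frac{2s}{2s+1},$$

$$c_s=\max\Big\{\int v:\ v\in\mathcal K,\ \|v\|\le1\Big\},\qquad \tau_s=\frac{(2\pi)^{-1/(4s+2)}}{c_s}.$$

For $s\le2$ one has $c_s^{2s+1}=(2s+1)^{s+1}/(s+1)^s$. With $\xi$ standard normal, define the bounded variable

$$X^*=\tau_s\int_0^\xi e^{-z^2/(4s+2)}\,dz .$$

**Theorem 2.** *Assume (1.2).*

*(a) Every $G\in\mathcal G$ satisfies $g\le c_sJ(G)^\gamma$ almost everywhere. For every regular estimator, every $f\in W$ and every $r>0$,*

$$\limsup P_f\{|T_n-f(A)|<r\sigma_n(f(A))\}\le P\{|X^*|<r\}.\tag{1.6}$$

*(b) The law of $X^*$ is not in $\mathcal G$. However, there are $c,C>0$, depending only on $s$, such that the law of $CX^*$ is in $\mathcal G$, and such that for each sufficiently small $r$ some regular estimator attains (1.6) to within $e^{-c/r^2}$.*

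*(c) A normal law is in $\mathcal G$ if and only if its standard deviation is at least $\tau_s$. There is a symmetric $G\in\mathcal G$ with bounded support such that $G(r)>\Phi(r/\tau_s)$ for every $r>0$.*

*(d) Let $g$ be positive and locally absolutely continuous on an open interval and zero elsewhere, with $G(1-G)|g'|/g^2$ bounded on that interval. Then some dilation of $G$ is in $\mathcal G$ if and only if $g/J(G)^\gamma$ is bounded. In particular, the density proportional to $(1-x^2)_+^\beta$ is, up to scale, a possible limit exactly when $\beta\ge2s$.*

The hypothesis of (d) is the condition of Csörgő and Révész [2]. It holds for all log-concave laws. Below, $c$ and $C$ are positive constants which may change from line to line.

## 2. The Necessity of (1.5)

Let $T_n$ be regular. Fix $\theta\in(a_1,a_1')$ and write $h=h_n(\theta)$, $\sigma=\sigma_n(\theta)$. Let $f_0$ equal $\theta$ on $(A-h_0,A+h_0)$, the rest of its mass being uniform on a disjoint interval.

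Call $\varphi\in C_c^\infty$ *admissible* if at every $y$ it differs by at most $|y|^s$ from its Taylor polynomial of degree $\ell$ at zero. Obtain $f_\pm$ by adding $\pm\eta\sigma\varphi((\cdot-A)/h)$ to $f_0$ and restoring the total mass uniformly on the second interval. By (1.3), $f_\pm\in W$ for large $n$. Their derivatives at $A$ of orders $1\le j\le\ell$ are $O(h^{s-j})$.

Write $f_\pm/f_0=1\pm\eta\delta$ and $Z_n(\varphi)=\sum_i\delta(X_i)$. Under $f_0$ the summands are centered and uniformly $O(\sigma)$, and $EZ_n(\varphi)^2\to\|\varphi\|^2$. Hence the $Z_n(\varphi)$ converge jointly to a white noise. The terms in the expansion of the product are orthogonal, so

$$E_0\Big[\prod_i(1\pm\eta\delta(X_i))-1\mp\eta Z_n(\varphi)\Big]^2=O(\eta^4).\tag{2.1}$$

Put $Y_n=(T_n-\theta)/\sigma$. The normalized error under $f_\pm$ is $(Y_n\mp\eta\varphi(0))(1+O(\eta\sigma))$. If $\psi'\in C_c^\infty$, then by (2.1) the expectation of $\psi$ at this error is

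$$E_0\psi(Y_n)\pm\eta\big\{E_0[\psi(Y_n)Z_n(\varphi)]-\varphi(0)E_0\psi'(Y_n)\big\}+o(\eta).$$

By (1.4), both expectations are within $\eta\int|\psi'|$ of $\int\psi\,dG_n$. So the expression in braces has modulus at most $\int|\psi'|+o(1)$.

We use a countable family of admissible functions, of two kinds. The first is an $L^2$-dense subset of the $\varphi\in C_c^\infty$ which vanish near zero and satisfy $|\varphi(y)|\le|y|^s$. The second consists of the functions $Ny^j\chi(y/R)$, $0\le j\le\ell$, with positive integers $N$ and $R\ge R(N)$; here $\chi$ is a fixed smooth cutoff equal to one on $[-1,1]$.

Along a subsequence $(Y_n,Z_n)$ converges in law on this family to $(X,Z)$, where $X$ takes values in $[-\infty,\infty]$. The family spans a dense subspace, so $Z$ extends to a white noise. Let $G(x)=P\{X\le x\}$. Since $E[\psi(X)Z(\varphi)]=\int\psi'(x)\langle v_x,\varphi\rangle dx$, we obtain

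$$\Big|\int\psi'(x)\big[\langle v_x,\varphi\rangle\,dx-\varphi(0)\,dG(x)\big]\Big|\le\int|\psi'| .$$

It follows that $G$ has a density $g$ on the real line and that, for almost all $x$ and all $\varphi$ in the family,

$$|\langle v_x,\varphi\rangle-\varphi(0)g(x)|\le1 .\tag{2.2}$$

The functions of the first kind give $B(v_x)\le1$. For those of the second kind, let $R\to\infty$ and then $N\to\infty$. This gives the moment conditions and $\int v_x=g(x)$. Thus (1.5) holds, even if $X$ can be infinite.

*Remark 1.* The argument used only that the norming changes by a factor $1+O(\eta\sigma)$ between $f_0$ and $f_\pm$. Its conclusion about $Y_n$ therefore persists if $\sigma_n(f(A))$ in (1.4) is replaced by $k_nw(f(A))$, with constants $k_n>0$ and $w$ positive and continuously differentiable. The choice $w(\theta)=\sqrt\theta$ covers the estimators of [1].

*Remark 2.* No consistent estimator satisfies (1.4) with $\eta_n=O(n^{-s})$, even along a subsequence. Otherwise we could enlarge $\eta_n$ so that $n^s\eta_n\to\infty$ slowly enough to make $Y_n\to0$ in probability. But $G$ has no atom.

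## 3. The Construction of the Estimator

It is convenient to index quantiles by their level. If $U$ is uniform on $(0,1)$ and defined on the same space as $Z$, its *path* $v(u)\in L^2$ is given by

$$\langle v(u),\varphi\rangle=E[Z(\varphi);U>u].$$

By independent randomization, the set of paths is convex and contains zero. Suppose that a path lies in $\mathcal K$ and that $d(u)=\int v(u)(y)\,dy$ is positive and continuous on $(0,1)$. Then

$$X=x_0+\int_{1/2}^U\frac{du}{d(u)}\tag{3.1}$$

has $g=d(G)$ and $v_x=v(G(x))$, so its law is in $\mathcal G$. Multiplying the path by $c\in(0,1]$ multiplies $X-x_0$ by $1/c$.

By a diagonal argument, it suffices to construct estimators for a weakly dense subset of $\mathcal G$. We first choose this subset.

**Simplification of the limit.** Adding an independent variable to $X$ averages the $v_x$ and preserves (1.5). After adding a small Cauchy variable, we may suppose that $g$ is positive and continuous and that (1.5) holds for all $x$.

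Cut the line into $k$ consecutive intervals, and let $\pi_j$ be the conditional probability, given $Z$, that $X$ lies in the $j$-th. Put

$$u_j=\sum_{i\le j}E\pi_i,\qquad\langle v_j,\varphi\rangle=\sum_{i>j}E[\pi_iZ(\varphi)].$$

Choose $j$ with probability $\pi_j$, and then $U$ uniformly in $(u_{j-1},u_j)$. The path of $U$ interpolates the $v_j$ linearly. For a fine and wide enough partition, its function $d$ is close to $g\circ G^{-1}$ on any given compact subset of $(0,1)$. So (3.1), with $x_0$ the median of $G$, has a law close to $G$. This law has exponential tails and depends continuously on the numbers $u_j$ and $\int v_j$.

We make three small changes in $\pi$. First, replace it by $(1-2\varepsilon)\pi+2\varepsilon E\pi$, so that $B(v_j)\le1-2\varepsilon$.

Second, let $H_R$ be the space of functions in $L^2[-R,R]$ whose moments of orders $1,\dots,\ell$ vanish, and condition $\pi$ on the restriction of $Z$ to $H_R$. This projects $v_j$ on $H_R$. For $1\le i\le \ell$ the $i$-th moment of $v_j1_{[-R,R]}$ is $o(R^{i-s})$, so the polynomial removed by the projection is $o(R^{-1-s})$ on $[-R,R]$. Hence the projection tends to $v_j$ in the norm $\int|v|(1+|y|^s)$ as $R\to\infty$.

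Third, with $R$ fixed, approximate $\pi$ in mean square by a probability vector which is a continuous function of finitely many $Z(\varphi_i)$, with $\varphi_i\in H_R$ bounded. The $v_j$ stay in $H_R$ and change arbitrarily little.

Form (3.1) from the new $\pi$, and again add a small Cauchy variable. We have shown that it is enough to treat an $X$ which satisfies (1.5), has $v_x\in H_R$ and $B(v_x)\le1-\varepsilon$ for all $x$, and has conditional density $\sum_j\pi_jg_j(x)$ given $Z$. Each $g_j$ is the convolution of a Cauchy density with a law having all moments. Therefore

$$g_j(x)\ge\frac c{1+x^2},\qquad|g_j^{(i)}(x)|\le C_i(1+|x|)^{-2-i}\quad(i\ge0).\tag{3.2}$$

**A preliminary estimate.** Put $\Lambda=\log(1/\eta)$ and $H=n^{-1/(2s+1)}$, and set aside $n_1=\lceil n/\Lambda\rceil$ observations. Take bounded $K_j$ supported in $[-1,1]$ with $\int y^iK_j=\delta_{ij}$ for $0\le i,j\le\ell$. Estimate the $j$-th coefficient of $P_f$ by

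$$\frac1{n_1H^{j+1}}\sum_{i\le n_1}K_j\Big(\frac{X_i-A}H\Big).$$

The bias is $O(H^{s-j})$. Since $\Lambda=O(\log n)$, Bernstein's inequality shows that the error is $O(\Lambda^2H^{s-j})$ except with probability $O(e^{-c\Lambda^3})=o(\eta)$, uniformly on $W$.

The coefficients of $P_f$ are bounded on $W$, by (1.1) and $\int f=1$. Truncate the estimates to these bounds, and call the resulting polynomial $\tilde P$, with $\tilde\theta=\tilde P(0)\in[a_1,a_1']$.

From now on we condition on $\tilde P$ and write $h=h_n(\tilde\theta)$, $\sigma=\sigma_n(\tilde\theta)$. Fix $M\ge\max(R,1)$, to be chosen below. For $|y|\le M$,

$$f(A+hy)=\tilde P(hy)+\sigma[p_t(y)+\eta\,q(y)],\qquad p_t(y)=\sum_{j=0}^\ell t_jy^j,\quad|q(y)|\le|y|^s .$$

Outside the exceptional event, $|t|=O(\Lambda^2\eta^{1/(2s+1)})$. Fix an integer $m>2s$. Then

$$|t|^{m+1}=o(\eta).\tag{3.3}$$

Of each remaining observation, record its value if it is within $Mh$ of $A$, and otherwise only that it is not. For bounded $\varphi$ on $[-M,M]$, let $E_\varphi$ refer to the density $\tilde P(hy)+\sigma\varphi(y)$ at $A+hy$, the remaining mass lying outside the window. The likelihood ratio against $\varphi=0$ is $\prod_{i>n_1}(1+\delta_\varphi(X_i))$, with $\delta_\varphi$ linear in $\varphi$. Now put $Z_n(\varphi)=\sum_{i>n_1}\delta_\varphi(X_i)$.

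By (1.3), the likelihood ratio has mean square modulus at most $\exp(2\|\varphi\|^2)$ for large $n$, also for complex $\varphi$. So for any bounded statistic $F$, the expectation $E_\varphi F$ is analytic in $\varphi$ and

$$|E_\varphi F|\le e^{\|\varphi\|^2}\sup|F| .\tag{3.4}$$

Let $F$ be a bounded continuous function of the values of $Z_n$ at finitely many bounded functions. By the central limit theorem, $E_{p_t}F$ tends to the corresponding expectation for the shifted noise $Z+\langle p_t,\cdot\rangle$. By (3.4) and Vitali's theorem, the Taylor coefficients in $t$ converge too. The central limit theorem and uniform integrability also give

$$\frac{\partial}{\partial z}E_{zq}F\Big|_{z=0}=E_0[F\,Z_n(q)]=E[F\,Z(q)]+o(1).\tag{3.5}$$

These statements hold along any sequence of values of $\tilde P$ and $q$, hence uniformly in both.

**Removal of the preliminary error.** Let $S$ be the vector of values of the noise at an orthonormal basis of the polynomials of degree at most $\ell$ on $[-M,M]$. For the shifted white noise, $S$ is normal with identity covariance and mean $Qt$, where $|Qt|\ge c\sqrt M|t|$.

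The Hermite polynomials are linearly independent. Hence for multi-indices $|\nu|\le m$ there are bounded continuous functions $\omega_\nu$, not depending on $M$, whose expectations under the normal law with mean $z$ and identity covariance are $z^\nu+O(|z|^{m+1})$. Writing $t^\nu$ as a form in $Qt$, we get linear combinations $\chi_\nu(S)$ of them with limiting expectations $t^\nu+O(|t|^{m+1})$ and

$$\sup|\chi_\nu|\le CM^{-|\nu|/2}.$$

Moreover,

$$E[\chi_\nu Z(q)]=0\qquad(|\nu|\ge2).\tag{3.6}$$

Indeed, conditioning on $S$ replaces $q$ by a polynomial, and the expectation of $\chi_\nu$ has no linear term in $t$.

For finite $n$, the matrix of Taylor coefficients of the $E_{p_t}\chi_\nu$, up to order $m$, tends to the identity. Inverting it gives statistics $\chi_{\nu,n}$ with $\sup|\chi_{\nu,n}-\chi_\nu|\to0$ and $E_{p_t}\chi_{\nu,n}=t^\nu+O(|t|^{m+1})$.

We have $f(A)=\tilde\theta+\sigma t_0$ and $\sigma_n(f(A))=\lambda\sigma$, where $\lambda=(1+\sigma t_0/\tilde\theta)^{\gamma/2}$. Evaluate the $\pi_j$ at $Z_n$, and let $b_{\nu,n}(x)$ be the coefficient of $t^\nu$ in

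$$\frac1\lambda\,g\Big(\frac{x-t_0}\lambda\Big)-\sum_jg_j(x)\,E_{p_t}\pi_j .\tag{3.7}$$

Then $\int b_{\nu,n}=0$. By (3.2), $|b_{\nu,n}(x)|\le C/(1+x^2)$ for large $n$, with $C$ independent of $M$.

For $|\nu|\le1$ this $C$ may be replaced by $o(1)$. In fact, the sum in (3.7) has limiting constant term $g(x)$, and its limiting coefficient of $t_i$ is $-\partial_x\int y^iv_x(y)\,dy$. By (1.5), this is $-g'(x)$ for $i=0$ and zero otherwise.

Define

$$\kappa_n(x)=\sum_j\pi_jg_j(x)+\sum_{|\nu|\le m}b_{\nu,n}(x)\,\chi_{\nu,n}.$$

The first sum is at least $c/(1+x^2)$. The second has integral zero and modulus at most $(C/M+o(1))/(1+x^2)$. So we can fix $M$ such that $\kappa_n$ is a probability density for all large $n$. Draw $\tilde X$ from it and put

$$T_n=\tilde\theta+\sigma\tilde X .$$

Let $F(x;t,z)=E_{p_t+zq}\int_{-\infty}^x\kappa_n$. By construction, $F(x;t,0)$ and $G((x-t_0)/\lambda)$ have the same Taylor polynomial of degree $m$ in $t$. Their derivatives of each fixed order are bounded near zero, uniformly in $x$, by (3.4) and (3.2). By (3.5) and (3.6), $\partial_zF(x;0,0)=-\langle v_x,q\rangle+o(1)$. Therefore

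$$F(x;t,\eta)=G\Big(\frac{x-t_0}\lambda\Big)-\eta\langle v_x,q\rangle+o(\eta)+O\big(|t|^{m+1}+\eta|t|+\eta^2\big).$$

Since $|\langle v_x,q\rangle|\le1-\varepsilon$, it follows from (3.3) that the left side of (1.4), with $G_n=G$, is at most $(1-\varepsilon+o(1))\eta$.

No external randomization is needed. The ranks of the first $n_1$ observations are uniformly distributed and independent of $\tilde P$ and of the other observations. Using them in the quantile transformation changes the distribution function of $\tilde X$ by at most $1/n_1!=o(\eta)$. Theorem 1 is proved.

## 4. The Case of a Normal Limit, and the General Bound

We recall the optimal kernel of Sacks and Ylvisaker [3]. Among polynomials of degree at most $\ell$ with $P(0)=1$, let $P$ minimize the convex coercive functional $\int(|P|-|y|^s)_+^2$. Put

$$K=\operatorname{sgn}(P)\,(|P|-|y|^s)_+ .$$

This function has compact support, and its moments of orders $1,\dots,\ell$ vanish by minimality. For $s\le2$ it is $(1-|y|^s)_+$.

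For any $v\in L^2$ with $B(v)<\infty$ and the same vanishing moments,

$$\int v=\int vP\le\|v\|\,\|K\|+B(v),$$

with equality exactly for nonnegative multiples of $K$. Any nonzero $v$ can be dilated and multiplied so as to have the same norm and the same $B$ as $K$. Hence

$$\int v\le c_s\|v\|^\gamma B(v)^{1-\gamma},\qquad c_s=\frac{\int K}{\|K\|^\gamma B(K)^{1-\gamma}},\tag{4.1}$$

with equality only for nonnegative multiples of dilates of $K$. Let $e_u$ be the one with $\|e_u\|=1$ and $B(e_u)=1/J(u)$, and put $e=e_{1/2}$. Then $\int e_u=c_sJ(u)^{\gamma-1}$ and $\int e=1/\tau_s$.

Among events of probability $1-u$, the integral of a standard normal variable is at most $J(u)$, with equality only for its upper tail. So $\|v_x\|\le J(G(x))$, and (1.5) and (4.1) give

$$g\le c_sJ(G)^\gamma .\tag{4.2}$$

This also holds for the possibly defective limits of Section 2. It implies

$$\int_{G(-r)}^{G(r)}\frac{du}{c_sJ(u)^\gamma}\le2r .$$

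Among intervals of given length, the integral is least for the one centered at $1/2$. The substitution $u=\Phi(z)$ shows that $X^*$ has the law of (3.1) with $d=c_sJ^\gamma$ and $x_0=0$. This proves (1.6) for $f_0$, and by (1.4) for every $f\in W$. Part (a) is proved.

For a normal law with standard deviation $\tau$, (4.2) near the median gives $\tau\ge\tau_s$. Conversely, $U_0=\Phi(Z(e))$ has the path $J(u)e\in\mathcal K$, which gives $\tau=\tau_s$. Smaller multiples of this path give all larger $\tau$. This is the first assertion of (c).

We turn to (b). Equality in (4.2) at the level $u=G(x)\in(0,1)$ forces $v_x=J(u)e_u$, and hence $\{X\le x\}=\{Z(e_u)\le\Phi^{-1}(u)\}$ almost surely. At two different levels below $1/2$ these half-spaces are not parallel, so they cannot be nested. Thus the law of $X^*$ is not in $\mathcal G$.

Near the median, however, the half-spaces are almost nested. We have

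$$e_{\Phi(z)}(y)=b^{-1/2}e(y/b),\qquad b=\exp\{z^2/(2s+1)\}.$$

The function $e(y)/2+ye'(y)$ has compact support and bounded variation, since $P(y)\pm|y|^s$ has finitely many zeros. Put $Y(z)=Z(e_{\Phi(z)})$. Differentiating in $z$ and integrating by parts in $y$, we find that $|Y'(z)|\le C|z|V$ for $|z|\le1$. Here $V$ is the maximum modulus, on a fixed interval, of the Brownian motion which generates $Z$. So for small $\rho$ the function $Y(z)-z$ decreases on $[-\rho,\rho]$, except on an event of probability at most $\epsilon=\exp(-c/\rho^2)$.

Let $\zeta$ be the first $z\in[-\rho,\rho]$ with $Y(z)\le z$, or $+\infty$ if there is none. Let $U$ be the randomized probability integral transform of $\zeta$. For $|z|\le\rho$, the events $\{U\le\Phi(z)\}$ and $\{Y(z)\le z\}$ differ by probability at most $2\epsilon$. So the path of $U$, which lies in a fixed space $H_R$, is within $O(\sqrt\epsilon)$ of $J(u)e_u$ for $\Phi(-\rho)\le u\le\Phi(\rho)+\epsilon$. It is linear on the two remaining intervals, which correspond to atoms of $\zeta$.

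After multiplication by $1-C\sqrt\epsilon$, the path lies in $\mathcal K$, has $d>0$ on $(0,1)$, and has $d\ge(1-C'\sqrt\epsilon)c_sJ^\gamma$ on the middle interval. Take $\rho=2r/\tau_s$. Then (3.1), with $x_0=0$, satisfies

$$P\{|X|<r\}\ge P\{|X^*|<r\}-O(\sqrt\epsilon).$$

With Theorem 1 this proves the last assertion of (b).

## 5. The Case of a Bounded Limit

Write $\bar u=\min(u,1-u)$. Let $d$ be locally absolutely continuous on $(0,1)$ with

$$0<d\le J^\gamma,\qquad\bar u\,|d'(u)|\le J(u)^\gamma .\tag{5.1}$$

We claim that *there is a path $w$ in $\mathcal K$, built only from the noise on $[1,\infty)$, with $\int w(u)=c\,d(u)$, where $c$ depends only on $s$.* The idea is to use wider and wider kernels for more and more extreme quantiles.

Take a partition of unity on $(0,1)$ consisting of functions $\rho_j$ supported in $\Delta_j$, with $|\rho_j'|\le C2^j$, and of the mirror images of those with $j\ge2$. Here $\Delta_1=[\frac14,\frac34]$, and $\Delta_j=[2^{-j-1},2^{-j+1}]$ for $j\ge2$. Fix a bounded $\psi$ supported in $[1,2]$, with $\|\psi\|=1$, $\int\psi>0$ and vanishing moments of orders $1,\dots,\ell$. Put

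$$J_j=J(2^{-j}),\quad b_j=J_j^{-2/(2s+1)},\quad\psi_j(y)=b_j^{-1/2}\psi(y/b_j),\quad \alpha_j=\frac{d\,\rho_j}{\int\psi_j}.$$

Then $\int\psi_j=J_j^{\gamma-1}\int\psi$ and $B(\psi_j)=B(\psi)/J_j$. Since $J_j$ is of order $2^{-j}\sqrt j$, (5.1) gives

$$|\alpha_j|\le CJ_j,\qquad|\alpha_j'|\le C\sqrt j .$$

The sum $\sum\alpha_j(u)\psi_j$, including the terms formed in the same way from the mirror images, has integral $d(u)$ and bounded $B$. It remains to show that a fixed multiple of it is a path.

The $b_j$ grow geometrically. So the terms fall into finitely many groups, within each of which the $\psi_j$ have disjoint supports and the intervals are disjoint with total length at most $1/2$. By convexity it suffices to treat one group.

In a group, the variables $\xi_j=Z(\psi_j)$ are independent and standard normal. Choose thresholds $z_j$ successively so that the event $D_j$, that $j$ is the first index with $|\xi_j|>z_j$, has probability $|\Delta_j|$. Then $P\{|\xi_j|>z_j\}\le2|\Delta_j|$, so that

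$$\mu_j=E(|\xi_j|\mid D_j)\ge c\sqrt j .$$

On $D_j$, draw $U$ from the density

$$\frac{1-c'\operatorname{sgn}(\xi_j)\,\alpha_j'(u)/\mu_j}{|\Delta_j|},\qquad u\in\Delta_j ,$$

which is nonnegative for a small constant $c'$. If no $D_j$ occurs, draw $U$ uniformly from the rest of $(0,1)$. The signs of the $\xi_j$ are independent of one another and of their moduli. Hence $U$ is uniform, and its path is $c'\sum\alpha_j\psi_j$. This proves the claim.

By the concavity of $J$, the function $d=J^\gamma$ satisfies (5.1). So the law of some $CX^*$ is in $\mathcal G$, which completes (b).

For $d=g\circ G^{-1}$, the hypothesis of (d) says that $\bar u|d'|\le Cd$. If $d/J^\gamma$ is bounded, a multiple of $d$ therefore satisfies (5.1). The converse is (4.2). In the example, $d$ is of order $\bar u^{\beta/(\beta+1)}$, which is $O(J^\gamma)$ exactly when $\beta\ge2s$. This proves (d).

Finally we improve on the best normal law. Apply the claim to $J^\gamma$ and dilate the kernels by a large factor, preserving their norms. We get a uniform variable $U'$, independent of $Z(e)$, whose path $w$ has vanishing moments of orders $1,\dots,\ell$ and satisfies

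$$\int w(p)=C_1J(p)^\gamma,\quad C_1\ge2/\tau_s,\qquad B(w(p))\le C_2 .$$

Divide $(0,\frac12)$ into consecutive intervals, accumulating only at $\frac12$, so short that each interval $(a,a+\Delta)$ satisfies

$$C_2\Delta\le1-\max_{[a,a+\Delta]}J/J(\tfrac12).\tag{5.2}$$

Divide $(\frac12,1)$ symmetrically. When $U_0=\Phi(Z(e))$ falls in $(a,a+\Delta)$, put $U=a+\Delta U'$. Then $U$ is uniform, and at $u=a+\Delta p$ its path is

$$[(1-p)J(a)+pJ(a+\Delta)]\,e+\Delta\,w(p).$$

This lies in $\mathcal K$ by (5.2). Moreover,

$$(1-p)J(a)+pJ(a+\Delta)-J(a+\Delta p)+\Delta J(p)\ge0 .$$

Indeed, the left side vanishes at $p=0$ and $p=1$. It is concave in $p$, because $J''=-1/J$ and, by the concavity of $J$, $J(a+\Delta p)\ge\Delta J(p)$. As $J\le J^\gamma$, we conclude that

$$d(u)\ge\frac{J(u)+\Delta J(p)^\gamma}{\tau_s}.$$

Thus $d$ is symmetric about $\frac12$ and exceeds $J/\tau_s$ almost everywhere. Also $1/d$ is integrable, because $\gamma<1$. The law of (3.1), with $x_0=0$, has all the properties stated in (c). Theorem 2 is proved.

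*Remark 3.* A bounded limit requires giving up Assumption I of [1] on the scale $h_n$. Suppose that a regular estimator uses only the observations within $Ch_n(\theta)$ of $A$, with $\theta$ as in Section 2. For the densities equal to $\theta+t\sigma_n(\theta)$ near $A$, these observations form a locally asymptotically normal experiment with information $2C$. By Hájek's convolution theorem [4], any limit is then the convolution of $N(0,1/(2C))$ with some law.

*Remark 4.* In [5] it is shown, under general conditions, that convergence to a limit law cannot be locally uniform at an optimal nonparametric rate. For the present problem, Theorems 1 and 2 give the exact loss, the factor $\eta_n^{-1/(2s+1)}$, and all the laws that can then occur.

In [6] the least variance under a bound on the bias is found for linear functionals in Gaussian models, and it is attained by affine estimators. Our $\tau_s$ is the analogue of that result. By Theorem 2(c), the optimality of the normal law does not carry over to the constraint (1.4).

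In [7] and [8] the coverage error of intervals based on kernel and local polynomial estimators is studied. For the regression intervals of Wald type in [8], the best order is $n^{-s/(s+1)}$. Here the quantiles of $G_n$ give confidence sets at all levels with any error satisfying (1.2).

Inequality (4.2) is a relative of the spread inequality for parametric models [9], in which the exponent $\gamma$ is replaced by one. The use of a wider interval for a preliminary estimate comes from [1]. Cancelling its error to a high order is in the spirit of the higher order corrections of [10], applied here to a whole distribution function.

## 6. Concluding Remarks

The gain over the normal law has a simple source. In the uniform distance between distribution functions, which is the distance used in [1], a given bias costs less in the tails than at the center. A kernel estimator has the same bias at every quantile, so it exhausts the allowance $\eta_n$ only at the median.

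Unlike the estimators of [1], ours use the constants which define the class. Theorem 1 reduces the search for the most concentrated limit to a problem about white noise. Theorem 2 solves that problem up to a constant factor in the radius, and up to an exponentially small term for small radii. We have not found its solution in closed form, nor decided whether one member of $\mathcal G$ is best for all radii at once.

## References

1. Weiss, L., and J. Wolfowitz: Estimation of a density function at a point. Z. Wahrscheinlichkeitstheorie verw. Geb. **7**, 327–335 (1967).
2. Csörgő, M., and P. Révész: Strong approximations of the quantile process. Ann. Statist. **6**, 882–894 (1978).
3. Sacks, J., and D. Ylvisaker: Asymptotically optimum kernels for density estimation at a point. Ann. Statist. **9**, 334–346 (1981).
4. Hájek, J.: A characterization of limiting distributions of regular estimates. Z. Wahrscheinlichkeitstheorie verw. Geb. **14**, 323–330 (1970).
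5. Pfanzagl, J.: On local uniformity for estimators and confidence limits. J. Statist. Plann. Inference **84**, 27–53 (2000).
6. Low, M. G.: Bias-variance tradeoffs in functional estimation problems. Ann. Statist. **23**, 824–835 (1995).
7. Hall, P.: Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. Ann. Statist. **20**, 675–694 (1992).
8. Calonico, S., M. D. Cattaneo, and M. H. Farrell: Coverage error optimal confidence intervals for local polynomial regression. arXiv:1808.01398 (version of May 2020).
9. Klaassen, C. A. J.: The asymptotic spread of estimators. J. Statist. Plann. Inference **23**, 267–285 (1989).
10. Robins, J., L. Li, E. Tchetgen, and A. van der Vaart: Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections **2**, 335–421 (2008).
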